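# On the Variation of Noncommutative Martingales: Lépingle's Inequality by History Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Lépingle's variational inequality for martingales in a von Neumann algebra with a finite trace, and we determine its range. For $1<p<\infty$, the $q$-variation is bounded on $L_p$ if and only if $q>\max\{2,p'\}$, where $p'=p/(p-1)$. The condition $q>p'$ has no commutative counterpart. The classical proof counts jumps with successive stopping times, which are unavailable for operators. We replace them with history pruning, a device from online learning. Follow the Regularized Leader is run on the operator unit ball, and a normal vector is removed from its state at each step. The state stays bounded, and the removed vectors act as the jumps. The same method gives a variational ergodic theorem for every positive Dunford–Schwartz operator when $q>\max\{p,p'\}$. This strengthens the maximal ergodic theorem of Junge and Xu, and the range is sharp for $p\le2$.

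## 1 Introduction

This paper studies the fluctuations of martingales and ergodic averages whose terms are operators. For a scalar sequence $0=x_0,x_1,\dots,x_N$, the standard measure of fluctuation is the *$q$-variation*
$$
\operatorname{Var}_q(x)\doteq\sup_{0\le n_0<\dots<n_m\le N}\Big(\sum_{k=1}^m|x_{n_k}-x_{n_{k-1}}|^q\Big)^{1/q}. \tag{1}
$$
Lépingle (1976) proved that a martingale $x_n=E_nx$ on a probability space satisfies
$$
\|\operatorname{Var}_q(x)\|_p\le C_{p,q}\|x\|_p,\qquad 1<p<\infty,\quad q>2. \tag{2}
$$
The supremum is inside the norm, so the partition may depend on the sample point. Our goal is to find what becomes of (2) when the probability space is replaced by a von Neumann algebra.

### 1.1 Background and Motivation

Inequality (2) contains Doob's maximal inequality. It also bounds the number of oscillations of each size, and so makes almost sure convergence quantitative. Bourgain (1989) used it to prove the corresponding inequality for ergodic averages. Variational bounds have since become a main tool of pointwise ergodic theory.

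Much of martingale theory is known for noncommutative $L_p$ spaces, which include random matrices and quantum observables. Cuculescu (1971) proved the weak type maximal inequality, Pisier and Xu (1997) the Burkholder–Gundy inequalities, and Junge (2002) Doob's inequality. Junge and Xu (2007) proved the maximal ergodic theorem. To our knowledge, no analogue of (2) has been proved for general noncommutative filtrations, for any finite $q$.

The obstacle appears in the first step of the classical proof. There one waits until the martingale has moved by $\lambda$, records a jump, and starts again. An operator can move by $\lambda$ on one subspace and by much less on another, and the subspaces that arise at different times need not be compatible. Hence there is no evident time at which to start again.

### 1.2 Methodology and Contributions

Our substitute comes from Mhaisen and Iosifidis (2025), who study Follow the Regularized Leader (FTRL) against moving comparators. They observe that a vector from the normal cone of the feasible set can be removed from the accumulated gradients without changing the current iterate. After this *pruning*, the size of the state is controlled by the regularizer.

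We take the self-adjoint operator unit ball as the feasible set and the martingale differences as the gains. The conditional expectations serve as the growing quadratic regularizers. Pruning then splits the martingale as
$$
x_n=\underbrace{a_n}_{\text{state}}+\underbrace{b_1+\dots+b_n}_{\text{pruned history}},\qquad \|a_n\|_\infty\le\lambda,\qquad \sum_n\|b_n\|_1\le\frac{\|x\|_2^2}{2\lambda}. \tag{3}
$$
For scalars, the number of jumps of size $3\lambda$ is at most $\lambda^{-1}\sum_n|b_n|$. Thus (3) is a jump inequality, and its proof needs only convexity.

We combine the splittings (3) over all scales to obtain a noncommutative form of (2) for $q>\max\{2,p'\}$. A rank-one example shows that the new restriction is necessary and that the endpoint $q=p'$ fails. Since other regularizers can be used, the method also applies to ergodic averages and to symmetric Markov operators.

## 2 Related Work

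**Variation and jumps.** Pisier and Xu (1988) expressed jump inequalities as splittings into a bounded part and a part of bounded variation. Mirek, Stein and Zorin-Kranich (2020) developed this view, and (3) has that form. For scalar martingales our recursion is the classical play operator, which underlies truncated variation (Łochowski and Miłoś, 2013). Commutative variational ergodic theorems are due to Bourgain (1989), Jones et al. (1998), Jones and Reinhold (2001), and Le Merdy and Xu (2012). We use their separation of long and short variations.

**Noncommutative inequalities.** The closest results we know are those of Hong and Xu (2021) and Hong, Liu and Xu (2023). They bound square functions of averages along a sequence of times fixed in advance, so the choice of times stays outside the norm. Our norm comes from the vector-valued $L_p$ spaces of Pisier (1998). We borrow the reduction to projections from the interpolation arguments of Junge and Xu (2007), Dirksen (2015), and Cadilhac and Ricard (2022). The use of Cuculescu projections at all dyadic levels follows Randrianantoanina (2005).

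**Online learning and martingales.** Beiglböck and Siorpaes (2015) and Rakhlin and Sridharan (2017) derive martingale inequalities from deterministic pathwise or regret bounds. Normal cone terms in FTRL appear in McMahan (2017). The pruning rule below, and its use to bound the state, are those of Mhaisen and Iosifidis (2025). We apply them with exact predictions and with operator regularizers.

## 3 The Pruned Leader on the Operator Ball

Let $\mathcal M$ be a von Neumann algebra with a faithful normal finite trace $\tau$. The space $L_p$ has norm $\|x\|_p=\tau(|x|^p)^{1/p}$, and $\|\cdot\|$ is the operator norm. We write $\pm u\le v$ for $-v\le u\le v$. The self-adjoint part $L_2^{\rm sa}$ is a real Hilbert space with $\langle u,v\rangle=\tau(uv)$, and $\preceq$ is the order of quadratic forms on it.

The feasible set and its normal cones are
$$
\mathcal X\doteq\{h=h^*:\|h\|\le1\},\qquad \mathcal N_{\mathcal X}(h)=\{b\in L_2^{\rm sa}:\langle b,h\rangle=\|b\|_1\}. \tag{4}
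$$
The second formula holds because $\max_{h\in\mathcal X}\langle b,h\rangle=\|b\|_1$.

A *monotone family* consists of self-adjoint operators on $L_2^{\rm sa}$ such that
$$
0=T_0\preceq T_1\preceq\dots\preceq T_N\preceq I,\qquad T_n\mathcal X\subset\mathcal X .
$$

> **Algorithm 1** (Pruned leader)
>
> **Input:** a monotone family, $x\in L_2^{\rm sa}$, and $\lambda>0$. Set $a_0=y_0=h_0=0$.
>
> For $n=1,\dots,N$:
> 1. Receive the gain $d_n=(T_n-T_{n-1})x$.
> 2. Choose $h_n\in\arg\max_{h\in\mathcal X}\ \langle a_{n-1}+d_n,h\rangle-\frac\lambda2\langle T_nh,h\rangle$.
> 3. Compute the normal vector $b_n=a_{n-1}+d_n-\lambda T_nh_n$.
> 4. Prune: set $a_n=a_{n-1}+d_n-b_n$ and $y_n=y_{n-1}+b_n$.
>
> **Output:** $(y_n)$.

The maximum in line 2 exists, since $\mathcal X$ is weakly compact in $L_2$ and the objective is concave and continuous. The optimality condition says that $b_n\in\mathcal N_{\mathcal X}(h_n)$.

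### 3.1 Variation Bounds

**Settings 1.** Sequences are indexed by $0\le n\le N$, and their term of index $0$ is set to $0$. A filtration is a chain $\mathcal M_1\subset\dots\subset\mathcal M_N$ of unital von Neumann subalgebras of $\mathcal M$. Its trace-preserving conditional expectations are $E_1,\dots,E_N$, and $E_0\doteq0$. We take $1<p<\infty$ and $1\le q<\infty$, with conjugate exponents $p'$ and $q'$. No constant depends on $N$, $\mathcal M$ or $\tau$.

We measure variation by
$$
\|(x_n)\|_{p,q}\doteq\inf\big\{\|\alpha\|_{2p}\,[z]_q\,\|\beta\|_{2p}\ :\ x_n=\alpha z_n\beta,\ z_n\in\mathcal M\big\},
$$
$$
[z]_q\doteq\sup\Big(\sum_k\|\gamma(z_{n_k}-z_{n_{k-1}})\delta\|_q^q\Big)^{1/q}. \tag{5}
$$
The supremum runs over all $n_0<n_1<\cdots$ and all $\gamma,\delta\in\mathcal M$ with $\|\gamma\|_{2q},\|\delta\|_{2q}\le1$. These are the formulas of Pisier (1998), applied to the embedding of (1) into $\ell_\infty(\ell_q)$. When $\mathcal M$ is commutative, $[z]_q=\|\operatorname{Var}_q(z)\|_\infty$, and so $\|(x_n)\|_{p,q}=\|\operatorname{Var}_q(x)\|_p$.

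Our upper bounds hold in a stronger form. A self-adjoint sequence $(x_n)$ is **$q$-dominated** by a positive $A\in L_1$ if there are self-adjoint $z_n\in\mathcal M$ and operators $0=w_0\le w_1\le\dots\le w_N\le1$ in $\mathcal M$ such that
$$
x_n=A^{1/2}z_nA^{1/2},\qquad \pm(z_n-z_m)\le(w_n-w_m)^{1/q}\quad\text{for all }m\le n. \tag{6}
$$
When $\mathcal M$ is commutative, this is equivalent to $\operatorname{Var}_q(x)\le A$ almost everywhere.

Finally, a **$\lambda$-approximation** of a self-adjoint sequence $(x_n)$ is a self-adjoint sequence $(y_n)$ with $\|x_n-y_n\|\le\lambda$ for all $n$. We put $V_n(y)\doteq\sum_{k=1}^n|y_k-y_{k-1}|$.

#### 3.1.1 Jumps in $L_2$

**Theorem 3.1.** *Under Settings 1, for every monotone family, $x\in L_2^{\rm sa}$ and $\lambda>0$, Algorithm 1 returns a $\lambda$-approximation of $(T_nx)$ with*
$$
\tau(V_N(y))\le\frac{\|x\|_2^2}{2\lambda}.
$$

**Remarks.** The conditional expectations of a filtration form a monotone family, which gives (3). The theorem does not require the $T_n$ to be projections or to commute with each other.

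#### 3.1.2 Martingales

**Theorem 3.2.** *Under Settings 1, let $q>\max\{2,p'\}$. For every filtration and every self-adjoint $x\in L_p$, the martingale $(E_nx)$ is $q$-dominated by some $A$ with $\|A\|_p\le C_{p,q}\|x\|_p$. Consequently, every $x\in L_p$ satisfies*
$$
\|(E_nx)\|_{p,q}\le 4C_{p,q}\|x\|_p. \tag{7}
$$

**Remarks.** Taking $m=0$ in (6) gives $\pm E_nx\le A$, which is Junge's maximal inequality.

For a martingale of random Hermitian matrices, the theorem gives one random matrix $A$ with $\mathbb E\operatorname{tr}A^p\le C_{p,q}^p\,\mathbb E\operatorname{tr}|x|^p$. By (6) and the scalar Jensen inequality, almost surely
$$
\operatorname{Var}_q\big((\xi^*x_n\xi)_n\big)\le \xi^*A\xi\qquad\text{for all vectors }\xi .
$$
The partition may depend on both the sample point and the direction $\xi$, and the constant does not depend on the dimension.

#### 3.1.3 Ergodic Averages

A *positive Dunford–Schwartz operator* is a positive linear map $T:\mathcal M\to\mathcal M$ with $T1\le1$ and $\tau(Tu)\le\tau(u)$ for $u\ge0$. It extends to a contraction on each $L_p$, and its $L_2$ adjoint is of the same kind. Put $M_n\doteq\frac1n\sum_{k<n}T^k$.

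**Theorem 3.3.** *Under Settings 1, let $q>\max\{p,p'\}$. For every positive Dunford–Schwartz operator, both conclusions of Theorem 3.2 hold for $(M_nx)$, with a constant depending only on $p$ and $q$. If $T$ is also self-adjoint and positive semidefinite on $L_2$, they hold for $(T^nx)$.*

**Remarks.** At $p=2$ this gives Bourgain's inequality for all $q>2$. We use neither complete positivity nor a dilation of $T$ on $L_p$. This matters because such dilations can fail to exist (Junge and Le Merdy, 2007). The theorem does not cover $2<q\le p$, a range that we obtain only for martingales.

#### 3.1.4 Sharpness

**Theorem 3.4.** *Under Settings 1, if $q\le\max\{2,p'\}$, then no constant makes (7) valid for all filtrations. The same holds for the analogues of (7) in Theorem 3.3. More precisely, for $q\ge2$ and $N=2^J$, there is a martingale of $(N+1)\times(N+1)$ matrices with $\|x\|_p=1$ and*
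$$
\|(E_nx)\|_{p,q}^{2p}\ge2^{-p-2}\sum_{j=2}^J2^{j(1-p/q')}. \tag{8}
$$

**Remarks.** The lower bound grows polynomially in $N$ when $q<p'$, and logarithmically when $q=p'$. Thus the range in Theorem 3.2 is exact for every $p$, and the range in Theorem 3.3 is exact for $p\le2$.

## 4 Tools for the Variation Analysis

We start with the two properties of pruning that drive the argument.

**Lemma 4.1** (Bounded State and Pruned Mass). *In Algorithm 1, let $D_n=T_n-T_{n-1}$ and $\Phi_n=\langle T_nh_n,h_n\rangle$. Then*
$$
\|a_n\|\le\lambda,\qquad \|b_n\|_1\le\frac\lambda2(\Phi_{n-1}-\Phi_n)+\frac1{2\lambda}\langle D_nx,x\rangle .
$$

*Proof.* Lines 3 and 4 give $a_n=\lambda T_nh_n\in\lambda\mathcal X$. Since $b_n\in\mathcal N_{\mathcal X}(h_n)$, formula (4) gives
$$
\|b_n\|_1=\langle b_n,h_n\rangle=\lambda\langle T_{n-1}h_{n-1},h_n\rangle+\langle D_nx,h_n\rangle-\lambda\Phi_n .
$$
The forms $T_{n-1}$ and $D_n$ are positive semidefinite, so
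$$
\langle T_{n-1}h_{n-1},h_n\rangle\le\tfrac12\Phi_{n-1}+\tfrac12\Phi_n-\tfrac12\langle D_nh_n,h_n\rangle,
$$
$$
\langle D_nx,h_n\rangle\le\tfrac\lambda2\langle D_nh_n,h_n\rangle+\tfrac1{2\lambda}\langle D_nx,x\rangle .
$$
After substitution, the terms $\langle D_nh_n,h_n\rangle$ cancel. ∎

For bounded martingales, the pruned mass also has moments of all orders.

**Lemma 4.2** (Moments of the Pruned Mass). *Let $T_n=E_n$, let $x=e$ be a projection, and let $0<\lambda\le1$. The maximizers in Algorithm 1 can be chosen so that $\tau\big((\lambda V_N(y))^s\big)\le C_s\tau(e)$ for every $s\ge1$.*

The next lemma lets us add dominated sequences, and relates domination to the norm (5).

**Lemma 4.3** (Sums).

*(i) Suppose countably many sequences $(x^k_n)$ are $q$-dominated by operators $A_k$, and $\sum_kA_k\le A\in L_1$. Then $(\sum_kx^k_n)$ is $q$-dominated by $A$.*

*(ii) If $(x_n')$ and $(x_n'')$ are $q$-dominated by $A',A''\in L_p$, then $\|(x_n'+\mathrm ix_n'')\|_{p,q}\le2\|A'+A''\|_p$.*

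We build dominated sequences one matrix block at a time, by interpolating between a uniform bound and a bound on the total variation.

**Lemma 4.4** (Blocks). *Let $P,P'$ be projections and $0=U_0\le\dots\le U_N$ elements of $\mathcal M$, with $PU_NP\le gP$ and $P'U_NP'\le g'P'$ for some $g,g'>0$. Assume that $PP'=0$, or that $(P,g)=(P',g')$. Let $(u_n)$ be a self-adjoint sequence in $\mathcal M$, and let $\eta,L>0$ satisfy*
$$
\|P(u_n-u_m)P'\|\le\eta,\qquad \pm(u_n-u_m)\le L(U_n-U_m)\qquad(m\le n).
$$
*Then, for every $\rho>0$, the sequence $(Pu_nP'+P'u_nP)$ is $q$-dominated by*
$$
c\,(\rho P+\rho^{-1}P'),\qquad c=\eta^{1-1/q}\big(L\sqrt{gg'}\big)^{1/q}.
$$

These two lemmas convert jump bounds into variation bounds.

**Lemma 4.5** (From Jumps to Variation). *Let $S_1,\dots,S_N$ be positive Dunford–Schwartz operators, and let $r,s,K\ge1$. Suppose that for every projection $e$:*

**(I)** *For $0<\mu<1$ there is a projection $Q(\mu)$ with $Q(\mu)(S_ne)Q(\mu)\le\mu$ for all $n$ and $\tau(1-Q(\mu))\le K\mu^{-r}\tau(e)$.*

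**(II)** *For $0<\lambda\le1$ there is a $\lambda$-approximation $y$ of $(S_ne)$ for which $\tau(\lambda V_N(y))$ and $\tau\big((\lambda V_N(y))^s\big)$ are at most $K\tau(e)$.*

*Let $q>2$ and $rq'<p<sq$. Then, for every self-adjoint $x\in L_p$, the sequence $(S_nx)$ is $q$-dominated by some $A$ with $\|A\|_p\le C\|x\|_p$, where $C=C(p,q,r,s,K)$.*

Lemmas 4.2–4.5 are proved in Appendix A.

### 4.1 Variation Bound Derivation

*Proof of Theorem 3.1.* Line 4 gives $T_nx=a_n+y_n$. By Lemma 4.1, $y$ is therefore a $\lambda$-approximation of $(T_nx)$. Now sum the second inequality of that lemma. Since $\Phi_0=0\le\Phi_N$ and $T_N\preceq I$,
$$
\tau(V_N(y))=\sum_n\|b_n\|_1\le\frac{\langle T_Nx,x\rangle}{2\lambda}\le\frac{\|x\|_2^2}{2\lambda}.\qquad∎
$$

*Proof of Theorem 3.2.* Apply Lemma 4.5 with $S_n=E_n$. Cuculescu's construction (Lemma C.1) gives **(I)** with $r=1$. Lemma 4.2 gives **(II)** for every $s$, and we choose $s\ge1$ with $sq>p$. The remaining condition $q'<p$ is equivalent to $q>p'$. Inequality (7) follows by applying Lemma 4.3(ii) to the real and imaginary parts of $x$. ∎

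**Outline of the other proofs.** For Theorem 3.3, we run Algorithm 1 on the dyadic Fejér means of $T$ and $T^*$, and compare these with the ergodic averages in $L_2$. For Theorem 3.4, each dyadic partition forces a lower bound on a different singular value of the factor $\alpha$ in (5). Both proofs are given in full in Appendix B.

## 5 Conclusion

Pruning replaces successive stopping times with a sequence of convex optimization problems, which remain meaningful for operators. This yields Lépingle's inequality in finite von Neumann algebras in its exact range, together with a variational ergodic theorem. We have not determined whether the ergodic theorem extends to $2<q\le p$, or whether a weak type bound holds at $q=p'$. We have also made no attempt to optimize the constants.

# Appendix

## A Missing Proofs for Section 4

We write $\operatorname{clip}_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$, and apply it to self-adjoint operators by functional calculus.

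### A.1 Proof of Lemma 4.2

**Choice of the maximizers.** Inductively, take $h_n=\lambda^{-1}\operatorname{clip}_\lambda(a_{n-1}+d_n)\in\mathcal M_n$. Then $E_nh_n=h_n$, so $a_n=\operatorname{clip}_\lambda(a_{n-1}+d_n)$. Both $a_n$ and $b_n$ are functions of $a_{n-1}+d_n$, and $a_nb_n=\lambda|b_n|$. Hence $b_n\in\mathcal N_{\mathcal X}(h_n)$, which confirms that $h_n$ is a maximizer. We also get the operator identity
$$
(a_{n-1}+d_n)^2=a_n^2+2\lambda|b_n|+b_n^2. \tag{9}
$$

**A conditional bound.** Let $k>n\ge1$. Since $E_{k-1}d_k=0$, we have $E_n(a_{k-1}+d_k)^2=E_na_{k-1}^2+E_nd_k^2$. Summing (9) over these $k$ gives
$$
2\lambda E_n\sum_{k>n}|b_k|\le a_n^2+E_n\sum_{k>n}d_k^2\le\lambda^2+E_n\big((E_Ne)^2\big)\le2 .
$$
Also $\|b_n\|\le\|d_n\|\le1$. Thus the positive operators $u_k\doteq\lambda|b_k|\in\mathcal M_k$ satisfy
$$
E_n\sum_{k\ge n}u_k\le2. \tag{10}
$$

**The tail.** Put $Z=\sum_ku_k=\lambda V_N(y)$. Fix an integer $J\ge1$, and let $t_J=9J(J+1)$ and $f=\mathbf 1_{(t_J,\infty)}(Z)$. Let $Q_k(\mu)$ be the projections of Lemma C.1 for the martingale $(E_kf)$. Define
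$$
Q^0_k=1,\qquad Q^j_k=\bigwedge_{l=1}^jQ_k(2^{-l})\quad(1\le j\le J).
$$
These projections decrease in both indices, and $\tau(1-Q_N^j)\le2^{j+1}\tau(f)$.

If $J+1$ orthogonal projections $P_j$ sum to $1$ and $v\ge0$, then Cauchy–Schwarz gives $v\le(J+1)\sum_jP_jvP_j$. We apply this to $v=E_kf$, with the projections $Q^{j-1}_k-Q^j_k$ and $Q_k^J$:
$$
E_kf\le(J+1)\Big(\sum_{j=1}^J2^{1-j}(1-Q^j_k)+2^{-J}\Big).
$$
Since $Q^j_{n-1}-Q^j_n$ is a projection in $\mathcal M_n$, the bound (10) gives
$$
\sum_k\tau\big((1-Q^j_k)u_k\big)=\sum_n\tau\Big((Q^j_{n-1}-Q^j_n)\,E_n\sum_{k\ge n}u_k\Big)\le2^{j+2}\tau(f).
$$
Combining the last two displays,
$$
t_J\tau(f)\le\tau(fZ)=\sum_k\tau\big((E_kf)u_k\big)\le8J(J+1)\tau(f)+(J+1)2^{-J}\tau(Z).
$$
Therefore $\tau(f)\le2^{-J}\tau(Z)$, and
$$
\tau(Z^s)\le\Big(t_1^{s-1}+\sum_{J\ge1}t_{J+1}^s2^{-J}\Big)\tau(Z).
$$
Finally, Theorem 3.1 gives $\tau(Z)\le\tau(e)/2$. ∎

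### A.2 Proof of Lemma 4.3

(i) Let $z^k,w^k$ be as in (6). The series $\sum_kx_n^k$ converges in $L_1$, because $\|x^k_n\|_1\le\tau(A_k)$. Put $c_k=A_k^{1/2}A^{-1/2}$, with the inverse taken on the support of $A$. Then $c_k\in\mathcal M$, $c_kA^{1/2}=A_k^{1/2}$ and $\sum_kc_k^*c_k\le1$. Hence the series
$$
z_n=\sum_kc_k^*z^k_nc_k,\qquad w_n=\sum_kc_k^*w^k_nc_k
$$
converge weak\*. They satisfy $\sum_kx^k_n=A^{1/2}z_nA^{1/2}$ and $0=w_0\le\dots\le w_N\le1$.

For a finite set $F$ of indices, Lemma C.3(i) and the operator monotonicity of $t^{1/q}$ give
$$
\pm\sum_{k\in F}c_k^*(z^k_n-z^k_m)c_k\le\sum_{k\in F}c_k^*(w^k_n-w^k_m)^{1/q}c_k\le(w_n-w_m)^{1/q}.
$$
Passing to the limit proves (6).

(ii) We first show that (6) implies $[z]_q\le1$. Fix a partition and $\gamma,\delta$ as in (5), and put $u_k=w_{n_k}-w_{n_{k-1}}$. By (6), $z_{n_k}-z_{n_{k-1}}=u_k^{1/(2q)}v_ku_k^{1/(2q)}$ for a contraction $v_k$. Hölder's inequality and Lemma C.3(ii) give
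$$
\|\gamma(z_{n_k}-z_{n_{k-1}})\delta\|_q^q\le\|\gamma u_k^{1/(2q)}\|_{2q}^q\,\|u_k^{1/(2q)}\delta\|_{2q}^q\le\tau(|\gamma|^{2q}u_k)^{1/2}\,\tau(|\delta^*|^{2q}u_k)^{1/2}.
$$
Since $\sum_ku_k\le1$, the sum over $k$ is at most $1$ by Cauchy–Schwarz.

By (i), both sequences are $q$-dominated by $A=A'+A''$. Thus $x_n'+\mathrm ix_n''=A^{1/2}(z_n'+\mathrm iz_n'')A^{1/2}$ with $[z'+\mathrm iz'']_q\le2$. ∎

### A.3 Proof of Lemma 4.4

Write $\Delta$ for the increment from $m$ to $n$. First assume $PP'=0$, and put
$$
v_n=Pu_nP'+P'u_nP,\qquad G_\pm=g^{-1/2}P\pm g'^{-1/2}P',\qquad w_n=g^{-1}PU_nP+g'^{-1}P'U_nP'.
$$
Then $0=w_0\le\dots\le w_N\le1$ and $\|\Delta v\|\le\eta$. Expanding the products gives
$$
G_+(\Delta u)G_+-G_-(\Delta u)G_-=\frac{2\Delta v}{\sqrt{gg'}},\qquad G_+(\Delta U)G_++G_-(\Delta U)G_-=2\Delta w .
$$
It follows that $\pm\Delta v\le L\sqrt{gg'}\,\Delta w$. By Lemma C.4, $\pm\Delta v\le c(\Delta w)^{1/q}$. The operator $A=c(\rho P+\rho^{-1}P')$ satisfies $A^{1/2}(v_n/c)A^{1/2}=v_n$, which proves the claim.

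If $(P,g)=(P',g')$, take $w_n=g^{-1}PU_nP$. Lemma C.4 shows that $(Pu_nP)$ is $q$-dominated by $cP$. Since $2cP\le c(\rho+\rho^{-1})P$, Lemma 4.3(i) completes the proof. ∎

### A.4 Proof of Lemma 4.5

The assumptions on $p$ and $q$ let us fix $\varepsilon>0$ such that
$$
\nu\doteq1-\frac{2+\varepsilon}q>0,\qquad \nu+\frac1q-\varepsilon>\frac rp,\qquad \frac sp>\frac1q+\varepsilon .
$$
For $i\in\mathbb Z$, write $i_+=\max\{i,0\}$ and set
$$
\phi_i=2^{-\nu i_+-i/q},\qquad \psi_i=2^{\varepsilon|i|}\phi_i,\qquad \kappa_i=\begin{cases}2^{ri},&i\ge0,\\2^{si},&i<0.\end{cases}
$$
The choice of $\varepsilon$ ensures that
$$
\sum_{i\in\mathbb Z}\psi_i\kappa_i^{1/p}<\infty. \tag{11}
$$
In Steps 1–3 we fix a projection $e$ and put $x_n=S_ne$, so that $0\le x_n\le1$.

**Step 1: One decomposition for all scales.** For $j\ge0$, let $y^j$ be the $2^{-j}$-approximation from **(II)**. Define
$$
U_n=\sum_{j\ge0}2^{-j(1+\varepsilon)}V_n(y^j).
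$$
The series converges in norm, since $\|V_N(y^j)\|\le4N$. By **(II)** and Minkowski's inequality, both $\tau(U_N)$ and $\tau(U_N^s)$ are at most $C\tau(e)$.

Let $R_i=\mathbf 1_{[0,2^{-i}]}(U_N)$. Put $Q_i=R_i$ for $i\le0$, and $Q_i=R_i\wedge\bigwedge_{l=1}^iQ(2^{-l})$ for $i\ge1$. These projections decrease in $i$. By **(I)** and Markov's inequality, the mutually orthogonal projections $\pi_i=Q_i-Q_{i+1}$ satisfy
$$
\tau(\pi_i)\le\tau(1-Q_{i+1})\le C\kappa_i\tau(e),\qquad \pi_iU_N\pi_i\le2^{-i}\pi_i,\qquad \pi_ix_n\pi_i\le2^{-i_+}\pi_i. \tag{12}
$$
Since $U_N$ is bounded, $Q_i=1$ for all sufficiently negative $i$. The projection $Q_\infty=\bigwedge_iQ_i$ satisfies $Q_\infty x_nQ_\infty=0$, so $x_nQ_\infty=0$ by positivity. Hence $x_n=\sum_{i,k}\pi_ix_n\pi_k$. Positivity also gives
$$
\|\pi_ix_n\pi_k\|\le\|x_n^{1/2}\pi_i\|\,\|x_n^{1/2}\pi_k\|\le2^{-(i_++k_+)/2}. \tag{13}
$$

**Step 2: One block.** Fix $i,k$, and let $j_0=\lceil(i_++k_+)/2\rceil$. Put $u^{j_0}=y^{j_0}$, and $u^j=y^j-y^{j-1}$ for $j>j_0$. Then $x_n=\sum_{j\ge j_0}u^j_n$ in norm. For every $j\ge j_0$,
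$$
\|\pi_iu^j_n\pi_k\|\le3\cdot2^{-j},\qquad \pm(u^j_n-u^j_m)\le2^{j(1+\varepsilon)}(U_n-U_m).
$$
The first bound follows from $\|x_n-y_n^j\|\le2^{-j}$, together with (13) when $j=j_0$. The second follows from $\pm(y^j_n-y^j_m)\le V_n(y^j)-V_m(y^j)$.

Apply Lemma 4.4 to $u^j$, with $(P,g)=(\pi_i,2^{-i})$, $(P',g')=(\pi_k,2^{-k})$, $\eta=6\cdot2^{-j}$ and $L=2^{j(1+\varepsilon)}$. The resulting constants satisfy
$$
c_j\le6\cdot2^{-\nu j}\,2^{-(i+k)/(2q)},\qquad \sum_{j\ge j_0}c_j\le C\sqrt{\phi_i\phi_k}.
$$
Choose $\rho=\sqrt{\phi_i/\phi_k}\;2^{\varepsilon(|i|-|k|)}$. By Lemma 4.3(i), the sequence $(\pi_ix_n\pi_k+\pi_kx_n\pi_i)$ is $q$-dominated by
$$
C\big(2^{-\varepsilon|k|}\psi_i\pi_i+2^{-\varepsilon|i|}\psi_k\pi_k\big).
$$

**Step 3: All blocks.** Summing over $i$ and $k$ with Lemma 4.3(i), we find that
$$
(S_ne)\ \text{ is $q$-dominated by }\ C\sum_i\psi_i\pi_i. \tag{14}
$$

**Step 4: General $x$.** By treating positive and negative parts separately, we may assume $x\ge0$. Binary expansion in the functional calculus gives $x=\sum_{l\in\mathbb Z}2^le_l$ in $L_p$. Here the $e_l$ are commuting projections, and $\sum_l2^{lp}\tau(e_l)\le\|x\|_p^p$.

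Let $\pi_{l,i}$ be the projections of Step 1 for $e_l$. With the constant from (14), put
$$
A=C\sum_i\psi_i\sum_l2^l\pi_{l,i}.
$$
By Lemma C.5, (12) and (11),
$$
\|A\|_p\le C'\sum_i\psi_i\Big(\kappa_i\sum_l2^{lp}\tau(e_l)\Big)^{1/p}\le C''\|x\|_p .
$$
Finally, (14) and Lemma 4.3(i) show that $(S_nx)=(\sum_l2^lS_ne_l)$ is $q$-dominated by $A$. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Theorem 3.3

Say that a self-adjoint sequence has *jump constant* $c>0$ if, for every $\lambda>0$, it has a $\lambda$-approximation $y$ with $\tau(V_N(y))\le c^2/\lambda$. We use three rules.

**(a) Sums.** If finitely many sequences have jump constants $c_k$, their sum has jump constant $c=\sum_kc_k$. To see this, approximate the $k$-th sequence to accuracy $\lambda c_k/c$ and add.

**(b) Step sequences.** Suppose a sequence takes the value $u_I$ on each interval $I$ of a partition of $\{1,\dots,N\}$, and $\sum_I\|u_I\|_2^2\le c^2$. Then it has jump constant $c$. Indeed, $y_I=u_I-\operatorname{clip}_\lambda(u_I)$ satisfies $\|y_I\|_1\le\|u_I\|_2^2/(4\lambda)$, and $\tau(V_N(y))\le2\sum_I\|y_I\|_1$.

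**(c) Decreasing families.** Suppose $I\succeq F_0\succeq F_1\succeq\dots\succeq0$ are self-adjoint and preserve $\mathcal X$. Then $0,F_0x,F_1x,\dots$ has jump constant $\|x\|_2$, even if terms are repeated. For this, apply Theorem 3.1 in reverse order. Restoring the order adds a first jump from $0$, whose $L_1$ norm is at most the total variation already bounded.

Let $0\ne x\in L_2^{\rm sa}$. In the positive semidefinite case, (c) applies directly to $(T^nx)$. We next show that $(M_nx)$ has jump constant $C\|x\|_2$ for every $T$.

**A decreasing family.** For a trigonometric polynomial $f$, define
$$
f[T]=\sum_{l\ge0}\hat f(l)T^l+\sum_{l<0}\hat f(l)(T^*)^{-l}.
$$
By the Sz.-Nagy dilation theorem for Hilbert space contractions, there is a unitary $W$ on a larger Hilbert space such that each $f[T]$ is the compression of $f(W)$ to $L_2$. Consequently $f\ge0$ implies $f[T]\succeq0$, and every family $(f_l)$ satisfies
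$$
\sum_l\|f_l[T]x\|_2^2\le\|x\|_2^2\,\sup_\theta\sum_l|f_l(\theta)|^2. \tag{15}
$$
We have $M_n=m_n[T]$, where $m_n(\theta)=\frac1n\sum_{l<n}e^{\mathrm il\theta}$. For $|\theta|\le\pi$,
$$
|m_n|\le\min\Big\{1,\frac\pi{n|\theta|}\Big\},\qquad|1-m_n|\le n|\theta|,\qquad|m_{n+1}-m_n|\le\min\Big\{\frac2n,|\theta|\Big\}. \tag{16}
$$
Let $F_k=|m_{2^k}|^2[T]$. The identity $m_{2n}=m_n(1+e^{\mathrm in\theta})/2$ shows that $F_k$ decreases in $k$. The Fourier coefficients of $|m_{2^k}|^2$ are symmetric and nonnegative, and they sum to $1$. So $F_k$ is self-adjoint and preserves $\mathcal X$.

**Comparison with the averages.** For $2^k\le n<2^{k+1}$, let $n(j)$ be $n$ rounded down to a multiple of $2^{(k-j)_+}$. Then
$$
M_nx=F_kx+(M_{2^k}-F_k)x+\sum_{j\ge1}\big(M_{n(j)}-M_{n(j-1)}\big)x, \tag{17}
$$
and only the terms with $j\le\log_2N$ can be nonzero. We regard each term as a sequence in $n$, and write $t_k=2^k|\theta|$.

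The first sequence has jump constant $\|x\|_2$ by (c).

The symbol of the second has modulus $|m_{2^k}|\,|1-m_{2^k}|\le C\min\{t_k,t_k^{-1}\}$. These bounds are square summable in $k$, uniformly in $\theta$. By (15) and (b), this sequence has jump constant $C\|x\|_2$.

The $j$-th sequence in the last sum has at most $2^j$ steps in each dyadic block. Since $n(j)-n(j-1)\le2^{k-j}$, (16) bounds each of its symbols by $C\min\{2^{-j}t_k,2^{-j},t_k^{-1}\}$. Moreover,
$$
\sum_k2^j\min\{2^{-j}t_k,\,2^{-j},\,t_k^{-1}\}^2\le C(j+1)2^{-j}.
$$
By (15) and (b), this sequence has jump constant $C\sqrt{j+1}\,2^{-j/2}\|x\|_2$. Applying (a) to (17) now gives the jump constant $C\|x\|_2$ for $(M_nx)$.

**Conclusion.** Taking $x=e$ proves **(II)** with $s=1$, for both $S_n=M_n$ and $S_n=T^n$. For any $r>1$, Lemma C.2 gives an operator $B$ with $S_ne\le B$ for all $n$ and $\tau(B^r)\le C_r^r\tau(e)$. Hence **(I)** holds with $Q(\mu)=\mathbf 1_{[0,\mu]}(B)$.

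The assumption $q>\max\{p,p'\}$ means that $q'<p<q$, and it forces $q>2$. Choose $r>1$ with $rq'<p$, and apply Lemmas 4.5 and 4.3(ii). ∎

### B.2 Proof of Theorem 3.4

**The range $q\le2$.** This case is classical. For the simple random walk, $\operatorname{Var}_2(x)^2\sim2N\log\log N$ almost surely (Lewko and Lewko, 2015), whereas $\|x_N\|_p\le C_p\sqrt N$. Since $\operatorname{Var}_q\ge\operatorname{Var}_2$, Fatou's lemma rules out (7).

**The bound (8).** Let $\mathcal M$ be the algebra of matrices on $\mathbb C^{N+1}$, with the usual trace and orthonormal basis $\xi_0,\dots,\xi_N$. Let $\mathcal M_n$ be generated by the diagonal matrices and the matrices supported on the span of $\xi_0,\dots,\xi_n$. Take
$$
x=N^{-1/2}\sum_{l=1}^N\xi_l\xi_0^*,\qquad\text{so that}\qquad E_nx=N^{-1/2}\sum_{l=1}^n\xi_l\xi_0^*,\qquad\|x\|_p=1 .
$$
Consider any factorization $E_nx=\alpha z_n\beta$, normalized by $[z]_q=\|\beta\|_{2p}=1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\alpha$.

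Fix $m=2^j$ with $2\le j\le J$. Along the partition $n_k=kN/m$, the increments of the martingale are $m^{-1/2}\zeta_k\xi_0^*$, where $\zeta_1,\dots,\zeta_m$ are orthonormal. Their span contains a subspace of dimension $m/2$ that is orthogonal to the first $m/2$ left singular vectors of $\alpha$. Let $P$ be the projection onto this subspace.

We test (5) with $\gamma=P\alpha$ and $\delta=\beta\xi_0\xi_0^*$. These satisfy
$$
\|\gamma\|_{2q}\le\sigma_{m/2}\,m^{1/(2q)},\qquad\|\delta\|_{2q}\le1 .
$$
Since $\sum_k|P\zeta_k|^2=m/2$ and $q\ge2$, Jensen's inequality gives
$$
\sigma_{m/2}\,m^{1/(2q)}\ge m^{-1/2}\Big(\sum_{k=1}^m|P\zeta_k|^q\Big)^{1/q}\ge2^{-1/2}m^{1/q-1/2}.
$$
Thus $\sigma_{m/2}\ge2^{-1/2}m^{-1/(2q')}$. The ranges $m/4<l\le m/2$ are disjoint for different $j$, so
$$
\|\alpha\|_{2p}^{2p}=\sum_l\sigma_l^{2p}\ge\sum_{j=2}^J2^{j-2}\,2^{-p}\,2^{-jp/q'}.
$$
This proves (8). The bound tends to infinity when $p\le q'$, that is, when $q\le p'$.

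**Averages and powers.** We use Neveu's classical approximation of conditional expectations by ergodic averages. Both examples above are finite-dimensional and have $E_N=I$. For an integer $L\ge2$, put $\theta_n=1-L^{-2(N-n)-1}$ for $1\le n\le N$, and $\theta_{N+1}=0$. The operator
$$
T=\sum_{n=1}^N\theta_n(E_n-E_{n-1})=\sum_{n=1}^N(\theta_n-\theta_{n+1})E_n
$$
is a positive Dunford–Schwartz operator, and it is positive semidefinite on $L_2$.

Let $k_n=L^{2(N-n)}$ for $0\le n\le N$. As $L\to\infty$, the quantity $k_n(1-\theta_l)=L^{2(l-n)-1}$ tends to $0$ for $l\le n$ and to $\infty$ for $l>n$. Hence $M_{k_n}\to E_n$ and $T^{k_n}\to E_n$.

Suppose that either $(M_nx)$ or $(T^nx)$ satisfied the analogue of (7) with a uniform constant. For each $L$, take a nearly optimal factorization with $[z]_q=\|\beta\|_{2p}=1$, and keep only the times $k_0,\dots,k_N$. The elements $\alpha$, $\beta$ and $z_{k_n}$ are bounded in a fixed finite-dimensional space, so they converge along a subsequence. Deleting times, reversing their order and subtracting $z_{k_0}$ do not increase $[z]_q$. The limit therefore gives (7) for both examples with a constant independent of $N$, which is a contradiction. ∎

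## C Auxiliary Lemmas

The first three lemmas are quoted from the literature. The last two are standard, and we include their proofs.

**Lemma C.1** (Cuculescu, 1971). *Let $0\le f\in L_1$ and $\mu>0$. There are projections $1=Q_0(\mu)\ge Q_1(\mu)\ge\dots\ge Q_N(\mu)$ such that $\tau(1-Q_N(\mu))\le\tau(f)/\mu$ and, for $n\ge1$,*
$$
Q_n(\mu)\in\mathcal M_n,\qquad Q_n(\mu)(E_nf)Q_n(\mu)\le\mu .
$$

**Lemma C.2** (Junge and Xu, 2007). *Let $T$ be a positive Dunford–Schwartz operator, let $1<r<\infty$, and let $0\le f\in L_r$. There is $B\in L_r$ with $\|B\|_r\le C_r\|f\|_r$ and $M_nf\le B$ for all $n$. If $T$ is self-adjoint on $L_2$, the same holds with $T^n$ in place of $M_n$.*

**Lemma C.3.** *Let $q\ge1$, and let all operators belong to $\mathcal M$.*

*(i) (Hansen and Pedersen, 2003.) For finitely many $u_k\ge0$ and $c_k$ with $\sum_kc_k^*c_k\le1$, we have $\sum_kc_k^*u_k^{1/q}c_k\le(\sum_kc_k^*u_kc_k)^{1/q}$.*

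*(ii) (Araki–Lieb–Thirring; Kosaki, 1992.) For $u,v\ge0$, we have $\tau\big((vu^{1/q}v)^q\big)\le\tau(v^{2q}u)$.*

**Lemma C.4.** *Let $v,B\in\mathcal M$ be self-adjoint, with $\|v\|\le\eta$ and $\pm v\le B$. Then $\pm v\le\eta^{1-1/q}B^{1/q}$.*

*Proof.* For $t>0$, consider $F(\zeta)=(B+t)^{-\zeta/2}v(B+t)^{-\zeta/2}$. Its norm is at most $\eta$ on $\operatorname{Re}\zeta=0$ and at most $1$ on $\operatorname{Re}\zeta=1$. By the three lines theorem, the self-adjoint operator $F(1/q)$ has norm at most $\eta^{1-1/q}$. So $\pm v\le\eta^{1-1/q}(B+t)^{1/q}$, and we let $t\to0$. ∎

**Lemma C.5.** *Any projections $(P_l)_{l\in\mathbb Z}$ satisfy $\|\sum_l2^lP_l\|_p^p\le2^{p+1}\sum_l2^{lp}\tau(P_l)$.*

*Proof.* By monotone convergence, it suffices to treat finitely many nonzero $P_l$. The projections $\tilde P_l=\bigvee_{k\ge l}P_k$ decrease in $l$, so they commute. We have
$$
\sum_l2^lP_l\le\sum_l2^l\tilde P_l,\qquad\Big(\sum_l2^l\tilde P_l\Big)^p\le2^p\sum_l2^{lp}\tilde P_l .
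$$
The claim follows from the monotonicity of $\|\cdot\|_p$ on positive operators and the bound $\tau(\tilde P_l)\le\sum_{k\ge l}\tau(P_k)$. ∎

## D Comparison with the Literature

**Martingales:**

- Lépingle (1976) treats commutative algebras, for $q>2$.
- Pisier and Xu (1988) allow values in a Banach space, but the filtration is classical and each increment is measured by a scalar norm.
- Junge (2002) treats noncommutative filtrations, for the maximal function ($q=\infty$).
- Theorems 3.2 and 3.4 treat noncommutative filtrations, in the exact range $q>\max\{2,p'\}$.

**Ergodic averages:**

- Bourgain (1989), Jones et al. (1998), and Le Merdy and Xu (2012) treat commutative algebras, for $q>2$.
- Junge and Xu (2007) treat positive Dunford–Schwartz operators on noncommutative spaces, for $q=\infty$.
- Hong, Liu and Xu (2023) treat certain classes of operators on noncommutative spaces, one fixed sequence of times at a time.
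- Theorem 3.3 treats all positive Dunford–Schwartz operators on algebras with a finite trace, and all partitions at once, for $q>\max\{p,p'\}$.
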